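\documentclass[12pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dgm}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\textbf{A Sharp Factor of $1+\sqrt2$ in the Bootstrap for\\ Persistence Diagrams and Landscapes\\ of Gaussian Kernel Density Estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The bottleneck bootstrap estimates the error of a persistence diagram by its distance to the diagram of a resample. For kernel density estimators it has been justified under Morse assumptions, which exclude the uniform distribution on a circle or a torus. We consider the Gaussian kernel with a fixed bandwidth on a compact semialgebraic domain. We prove that the method gives asymptotically valid confidence sets for diagrams and landscapes under \emph{every} sampling distribution, once $\alpha$ is halved and the radius is multiplied by $1+\sqrt2$. (In degenerate cases, an arbitrarily small multiple of $n^{-1/2}$ is also added.) The same correction works for any Lipschitz, directionally differentiable functional of an asymptotically Gaussian estimator whose own bootstrap is consistent. The factor cannot be lowered. For the uniform distribution on any closed smooth $m$-manifold in $\R^D$, with bandwidth of order $n^{-1/(m+4)}$ and degree zero among the degrees compared, every smaller factor gives coverage tending to zero, and the uncorrected method declares an unbounded number of connected components significant.
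\end{abstract}

\section*{Introduction}

A sample from a distribution $P$ gives a kernel density estimator $\hat p_h$ of the smoothed density $p_h$. The persistence diagram of $\hat p_h$ then estimates that of $p_h$. To decide which of its points are signal, one needs the size of the estimation error in the bottleneck distance.

\citet{source} and \citet{fasy2014} bound this error by $\|\hat p_h-p_h\|_\infty$ and bootstrap the bound. The result is valid for all $P$, but it is conservative when the bound is loose. \citet{robust} proposed to bootstrap the bottleneck distance itself. Their \emph{bottleneck bootstrap} gives smaller confidence sets and is part of the R package TDA \citep{rpackage}. They proved it consistent when $p_h$ is a Morse function with distinct critical values. This leaves out the standard test cases: for the uniform distribution on a circle or a torus of revolution, and small $h$, there are whole circles of critical points.

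The difficulty is a familiar one in statistics. When critical values are tied, the diagram need not be a differentiable function of the density. The bootstrap is in general inconsistent for functionals that are only directionally differentiable \citep{dumbgen,fang}. The known remedies use smaller resamples or estimate the derivative, and they require a tuning sequence \citep{bickel,hong}. These results do not say how wrong the ordinary bootstrap can be.

We show that the answer is a universal constant,
\[
\kappa=1+\sqrt2 .
\]
For a fixed Gaussian kernel and every $P$, multiplying the radius of the bottleneck bootstrap by $\kappa$ and halving $\alpha$ gives asymptotic coverage at least $1-\alpha$ (Theorem~\ref{th:diagrams}). A small additive margin is needed only in degenerate cases, which we identify. This follows from a general theorem on the bootstrap of Lipschitz functionals (Theorem~\ref{th:general}), which also shows that the corrected radius has the order of the true error.

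The correction is necessary. For the uniform distribution on any closed smooth manifold, over a range of bandwidths that includes the usual one, the bottleneck bootstrap over all degrees reports exactly the fraction $1/\kappa\approx0.41$ of the true error in the limit. Its coverage tends to zero, and the number of false components that it finds tends to infinity (Theorem~\ref{th:manifold}). In the same setting the sup-norm radius of \citet{source} is correct to first order.

The constant has a simple origin. Seen from the truth, a resample carries two independent copies of the sampling noise, so its error is typically $\sqrt2$ times as large. By the triangle inequality, the distance that the bootstrap measures is then at least $\sqrt2-1=1/\kappa$ times the true error. An exchangeability argument turns this into a coverage bound. That the inequality is attained comes from a concentration property of random diagrams.

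Section~\ref{sec:background} fixes notation. Sections~\ref{ss:general} and~\ref{ss:diagrams} prove validity, and Sections~\ref{ss:concentration} and~\ref{ss:manifolds} prove sharpness. Section~\ref{ss:discussion} discusses related work and the limits of the results.

\section{Background}\label{sec:background}

\subsection{Persistence Diagrams and Landscapes}

Let $\Y\subset\R^D$ be a compact semialgebraic set, such as a box, and write $\|\cdot\|$ for the sup norm on $C(\Y)$. For $u\in C(\Y)$, let $\Dgm_q(u)$ be the degree-$q$ persistence diagram of the superlevel sets of $u$, with coefficients in a field. Its points are pairs $(b,d)$ of birth and death levels, with $b>d$. We replace both coordinates by their positive parts, so that a class that never dies has $d=0$. Distances in the plane are measured in the maximum norm. The distance from $(b,d)$ to the diagonal is thus its \emph{half-life} $(b-d)/2$.

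The bottleneck distance $W_\infty$ is the infimum, over partial matchings of two diagrams, of the largest displacement, where unmatched points are moved to the diagonal. The landscape $\mathcal L_q(u)(k,z)$ is the $k$th largest value of $\min(z-d,b-z)_+$ over the points of $\Dgm_q(u)$.

Fix a nonempty set $Q\subseteq\{0,\dots,D\}$ of degrees. Except in Section~\ref{ss:general}, $\rho$ denotes either of the pseudometrics
\[
\rho(u,v)=\max_{q\in Q}W_\infty\bigl(\Dgm_q(u),\Dgm_q(v)\bigr),\qquad
\rho(u,v)=\max_{q\in Q}\,\sup_{k,z}\bigl|\mathcal L_q(u)-\mathcal L_q(v)\bigr|(k,z).
\]
A ball for the first is a confidence set for diagrams. A ball for the second is a simultaneous confidence band for landscapes.

\begin{theorem}[Stability; \citealp{stability,structure,bubenik}]\label{th:stability}
For $u\in C(\Y)$ and $\epsilon>0$, only finitely many points of $\Dgm_q(u)$ have half-life above $\epsilon$. For $u,v\in C(\Y)$,
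\[
\rho(u,v)\le\max_{q\in Q}W_\infty\bigl(\Dgm_q(u),\Dgm_q(v)\bigr)\le\|u-v\|.
\]
\end{theorem}

We need one bound in the other direction. If $0\in Q$ and $0<\max v\le\max u\le2\max v$, then
\begin{equation}\label{eq:lower}
\rho(u,v)\ge\max u-\max v .
\end{equation}
Indeed, $\Dgm_0(u)$ contains the point $(\max u,0)$, while every birth in $\Dgm_0(v)$ is at most $\max v$. For landscapes, evaluate at $k=1$ and $z=\max v$.

\subsection{Two Bootstraps}

Let $X_1,\dots,X_n$ be independent with law $P$ on $\R^D$, and let $P_n$ be their empirical measure. Put
\[
k(x,y)=e^{-|x-y|^2/2h^2},\qquad p_h(x)=(2\pi h^2)^{-D/2}\int k(x,y)\,dP(y),\qquad x\in\Y .
\]
The estimator $\hat p_h$ is defined with $P_n$ in place of $P$. Its bootstrap copy $\hat p_h^*$ uses the empirical measure $P_n^*$ of $n$ draws from $P_n$. Write $\Prob^*$ and $\E^*$ for probability and expectation given the data. For $0<\alpha<1$, the two bootstrap radii are
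\begin{align*}
\hat s_\alpha&=\inf\{c:\Prob^*(\|\hat p_h^*-\hat p_h\|>c)\le\alpha\},\\
\hat c_\alpha&=\inf\{c:\Prob^*(\rho(\hat p_h^*,\hat p_h)>c)\le\alpha\}.
\end{align*}
The first is that of \citet{source}. With $\rho$ the bottleneck distance, the second is that of \citet{robust}. A point of the estimated diagram is declared significant when its half-life exceeds the radius. We work with these exact quantiles and ignore Monte Carlo error.

\subsection{The Bootstrap Empirical Process}

Let $\hat\theta_n$ estimate an element $\theta$ of a separable Banach space $E$, and let $\hat\theta_n^*$ be a bootstrap copy. Put $\G_n=\sqrt n(\hat\theta_n-\theta)$ and $\G_n^*=\sqrt n(\hat\theta_n^*-\hat\theta_n)$. We say that the bootstrap is \emph{consistent for $\theta$} if there is a centered Gaussian element $\G$ of $E$ such that
\begin{equation}\label{eq:boot}
\G_n\rightsquigarrow\G\qquad\text{and}\qquad\sup_{\psi}\bigl|\E^*\psi(\G_n^*)-\E\psi(\G)\bigr|\stackrel{P}{\to}0 .
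\end{equation}
Here $\psi$ ranges over the $1$-Lipschitz functions $E\to[-1,1]$. It follows that $(\G_n,\G_n^*)\rightsquigarrow(\G,\G')$, where $\G'$ is an independent copy of $\G$.

For fixed $h$, the functions $k(x,\cdot)$ are bounded and depend on $x\in\Y$ in a uniformly Lipschitz way. They therefore form a Donsker class for every $P$ \citep[Example 19.7]{vaart}. By the theorem of \citet{gine}, \eqref{eq:boot} holds with $E=C(\Y)$, $\theta=p_h$ and $\hat\theta_n=\hat p_h$.

\section{Correcting the Bootstrap}

\subsection{Lipschitz Functionals}\label{ss:general}

In this subsection, $\rho$ is any pseudometric on $E$ with $\rho(u,v)\le\|u-v\|$. After rescaling, this covers the distance between $\Phi(u)$ and $\Phi(v)$ for any Lipschitz map $\Phi$ from $E$ to a metric space. We define $\hat c_\alpha$ as above, from $\rho(\hat\theta_n^*,\hat\theta_n)$.

\begin{definition}
The pseudometric $\rho$ is \emph{conical} at $\theta$ if the limit
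\[
\varphi(g)=\lim_{t\downarrow0}\frac{\rho(\theta+tg,\theta)}{t}
\]
exists for every $g\in E$.
\end{definition}

The function $\varphi$ is then nonnegative and $1$-Lipschitz, and $\varphi(\lambda g)=\lambda\varphi(g)$ for $\lambda>0$. It need not be convex or symmetric.

\begin{theorem}[Bootstrap up to a Constant]\label{th:general}
Suppose that \eqref{eq:boot} holds and that $\rho$ is conical at $\theta$. Let $\delta>0$. Then:
\begin{enumerate}
\item[(a)] $\displaystyle\limsup_{n\to\infty}\Prob\bigl(\rho(\hat\theta_n,\theta)>\kappa\hat c_\alpha+\delta/\sqrt n\bigr)\le2\alpha$.
\item[(b)] If $\Prob(\varphi(\G)=0)=0$, then (a) also holds with $\delta=0$.
\item[(c)] If $\Prob(\varphi(\G)>c)\le\beta$, then $\displaystyle\limsup_{n\to\infty}\Prob\bigl(\sqrt n\,\hat c_\alpha>\kappa c+\delta\bigr)\le\beta+\beta/\alpha$.
\end{enumerate}
\end{theorem}

The proof shows that $\sqrt n\,\rho(\hat\theta_n,\theta)\rightsquigarrow\varphi(\G)$. So (c) says that the corrected radius is, with high probability, at most about $\kappa^2$ times an upper quantile of the true error.

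We begin with two lemmas. The last step of the first is the factor-two bound for averaged $p$-values \citep{ruschendorf,meng}. Viewing two dependent variables as independent offspring of a common parent goes back to \citet{besag}.

\begin{lemma}\label{lem:exchange}
Let $\pi(g)=\Prob\bigl(\varphi(g+\G')\ge\sqrt2\,\varphi(g)\bigr)$. Then $\Prob(\pi(\G)\le\alpha)\le2\alpha$.
\end{lemma}

\begin{proof}
Put $\widetilde\G=(\G+\G')/\sqrt2$. By homogeneity,
\[
\pi(\G)=\Prob\bigl(\varphi(\widetilde\G)\ge\varphi(\G)\mid\G\bigr).
\]
Let $\gamma=1/\sqrt2$, and let $Z_0,Z_1,Z_2$ be independent copies of $\G$. Comparing covariances shows that $(\G,\widetilde\G)$ has the same law as
\[
\bigl(\sqrt\gamma\,Z_0+\sqrt{1-\gamma}\,Z_1,\ \sqrt\gamma\,Z_0+\sqrt{1-\gamma}\,Z_2\bigr),
\]
so we may assume that it equals this pair. Given $Z_0$, the variables $\varphi(\G)$ and $\varphi(\widetilde\G)$ are independent and identically distributed. Hence
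\[
V=\Prob\bigl(\varphi(\widetilde\G)\ge\varphi(\G)\mid Z_0,Z_1\bigr)
\]
satisfies $\Prob(V\le v)\le v$ for $0\le v\le1$. Moreover, $\pi(\G)=\E[V\mid\G]$. If the event $A=\{\pi(\G)\le\alpha\}$ has probability $a$, then
\[
\alpha a\ge\E[V1_A]=\int_0^1\Prob(A,\,V>v)\,dv\ge\int_0^a(a-v)\,dv=\frac{a^2}2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:atoms}
Let $E_0$ be the support of the law of $\G$. For $g\in E_0$ and $c>0$, we have $\Prob(\varphi(g+\G')=c)=0$.
\end{lemma}

\begin{proof}
The support $E_0$ is a closed subspace, on which $g+\G'$ has a nondegenerate Gaussian law $\mu$. A real Lipschitz function on a separable Banach space is G\^ateaux differentiable almost everywhere for any such law \citep{phelps}.

Let $A=\{w\in E_0:\varphi(w)=c\}$. The conditional laws of $\mu$ on lines parallel to a nonzero Cameron--Martin vector $e$ have densities. So almost every point of $A$ is an accumulation point of $A$ along its line, and there $D\varphi(w)e=0$. Countably many such vectors $e$ are dense in $E_0$. Hence $D\varphi(w)=0$ for almost every $w\in A$. But homogeneity gives $D\varphi(w)w=\varphi(w)=c>0$. Thus $\mu(A)=0$.
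\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
The functions $\varphi_n(g)=\sqrt n\,\rho(\theta+g/\sqrt n,\theta)$ are $1$-Lipschitz and converge pointwise to $\varphi$. Hence they converge uniformly on compact sets. Put
\[
U_n=\varphi_n(\G_n),\qquad V_n=\varphi_n(\G_n+\G_n^*),\qquad T_n=\sqrt n\,\rho(\hat\theta_n^*,\hat\theta_n).
\]
Thus $U_n$ and $V_n$ are the rescaled distances from $\hat\theta_n$ and $\hat\theta_n^*$ to $\theta$. By the extended continuous mapping theorem, $U_n\rightsquigarrow\varphi(\G)$ and $V_n\rightsquigarrow\sqrt2\,\varphi(\widetilde\G)$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
V_n-U_n\le T_n\le V_n+U_n .
\end{equation}

For (a) and (b), let $\delta\ge0$, and let $B_n$ be the event $U_n>\kappa\sqrt n\,\hat c_\alpha+\delta$. On $B_n$ we have $\Prob^*(T_n\ge(U_n-\delta)/\kappa)\le\alpha$. Since $1+1/\kappa=\sqrt2$, \eqref{eq:triangle} gives
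\[
\Prob^*\bigl(V_n-\sqrt2\,U_n+\delta/\kappa>0\bigr)\le\alpha\qquad\text{on }B_n .
\]
For $\epsilon>0$ let $\chi_\epsilon(x)=\min(1,x_+/\epsilon)$, and define
\begin{align*}
H_n&=\E^*\chi_\epsilon\bigl(V_n-\sqrt2\,U_n+\delta/\kappa\bigr),\\
H^\epsilon(g)&=\E\chi_\epsilon\bigl(\varphi(g+\G')-\sqrt2\,\varphi(g)+\delta/\kappa\bigr).
\end{align*}
Then $H_n\le\alpha$ on $B_n$. The integrand in $H_n$ is a bounded $(1/\epsilon)$-Lipschitz function of $\G_n^*$. By \eqref{eq:boot}, replacing $\G_n^*$ with $\G'$ changes $H_n$ by $o_P(1)$. What results is a function of $\G_n$, and these functions are uniformly Lipschitz and converge pointwise to $H^\epsilon$. Hence $H_n\rightsquigarrow H^\epsilon(\G)$, and
\[
\limsup_n\Prob(B_n)\le\Prob(H^\epsilon(\G)\le\alpha).
\]
As $\epsilon\downarrow0$, the function $H^\epsilon$ increases to
\[
\pi_\delta(g)=\Prob\bigl(\varphi(g+\G')>\sqrt2\,\varphi(g)-\delta/\kappa\bigr).
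\]
Therefore $\limsup_n\Prob(B_n)\le\Prob(\pi_\delta(\G)\le\alpha)$. If $\delta>0$, then $\pi_\delta\ge\pi$. If $\delta=0$ and $\varphi(\G)>0$ almost surely, then $\pi_0(\G)=\pi(\G)$ almost surely, by Lemma~\ref{lem:atoms}. In both cases Lemma~\ref{lem:exchange} gives the bound $2\alpha$.

For (c), suppose that $\sqrt n\,\hat c_\alpha>\kappa c+\delta$ and $U_n\le c+\delta/2$. By \eqref{eq:triangle}, $\Prob^*(V_n>\sqrt2\,c+\delta/2)>\alpha$. Markov's inequality now bounds the probability in (c) by
\[
\Prob(U_n>c+\delta/2)+\alpha^{-1}\,\Prob(V_n>\sqrt2\,c+\delta/2).
\]
The upper limit of this sum is at most $\beta+\beta/\alpha$.
\end{proof}

\begin{example}[Nondifferentiable Parameters]
If $\Phi$ is a $1$-Lipschitz map into a normed space and has one-sided directional derivatives at $\theta$, then $\|\Phi(u)-\Phi(v)\|$ is conical at $\theta$. Up to scaling, this includes every convex Lipschitz function. The largest of several means and the largest eigenvalue of a covariance matrix are two classical cases in which ties make the bootstrap inconsistent. Theorem~\ref{th:general} applies to both whenever \eqref{eq:boot} holds, whatever the ties.
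\end{example}

\subsection{Persistence Diagrams and Landscapes}\label{ss:diagrams}

We return to the two pseudometrics of Section~\ref{sec:background}. To show that they are conical without describing the critical set, we use o-minimality. Call a set or function \emph{definable} if it is definable in the o-minimal structure $\R_{\mathrm{an}}$. This class contains the semialgebraic sets and the restrictions of entire functions to $\Y$, and it is closed under first-order definitions. We use three facts \citep{dries,miller}.
\begin{enumerate}
\item \emph{Triviality.} The parameter set of a definable family of pairs of spaces has a finite definable partition such that, on each part, all the pairs are homeomorphic.
\item \emph{Uniform finiteness.} A countable definable set is finite, and the sizes in a definable family of finite sets are bounded.
\item \emph{Monotonicity.} A bounded definable function on $(0,1)$ has a limit at $0$.
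\end{enumerate}
For filtrations of a fixed finite complex, definability of persistence was used by \citet{carriere}.

\begin{lemma}\label{lem:conical}
If $f\in C(\Y)$ is definable, then $\rho$ is conical at $f$.
\end{lemma}

\begin{proof}
First let $g$ be a polynomial, and put $u_t=f+tg$ for $0\le t\le1$. For $s\ge s'$, let $r_t(s,s')$ be the rank of the map
\[
H_q(\{u_t\ge s\})\to H_q(\{u_t\ge s'\}).
\]
By triviality, this is a definable function of $(t,s,s')$ with finitely many values. Before we take positive parts, the multiplicity of $(b,d)$ in the diagram of $u_t$ is
\[
r_t(b-\epsilon,d+\epsilon)-r_t(b+\epsilon,d+\epsilon)-r_t(b-\epsilon,d-\epsilon)+r_t(b+\epsilon,d-\epsilon)
\]
for all small $\epsilon>0$. For classes that never die, it is $r_t(b-\epsilon,s')-r_t(b+\epsilon,s')$ with $s'$ sufficiently negative. So multiplicities are bounded and definable in $(t,b,d)$. Each diagram is countable. By uniform finiteness, the number of its points is bounded independently of $t$.

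A bottleneck distance between diagrams of bounded size is a minimum over boundedly many matchings. Likewise, only boundedly many landscape levels are nonzero, and each is definable in $(t,z)$. Thus $\rho(u_t,f)/t$ is a definable function of $t$. It is at most $\|g\|$ by Theorem~\ref{th:stability}, so it has a limit at $0$.

For general $g\in C(\Y)$, choose a polynomial $g'$ with $\|g-g'\|\le\epsilon$. By stability, the quotients for $g$ and $g'$ differ by at most $\epsilon$ for every $t$. Hence the limit exists for $g$ as well.
\end{proof}

\begin{theorem}[Confidence Sets for Every Distribution]\label{th:diagrams}
Fix $h>0$, and let $P$ be any probability distribution on $\R^D$. For every $\delta>0$,
\[
\liminf_{n\to\infty}\Prob\Bigl(\rho(\hat p_h,p_h)\le(1+\sqrt2)\,\hat c_{\alpha/2}+\delta/\sqrt n\Bigr)\ge1-\alpha .
\]
One may take $\delta=0$ if $0\in Q$ and there is no maximizer $x$ of $p_h$ on $\Y$ for which $|X_1-x|$ is almost surely constant. The bound on the radius in Theorem~\ref{th:general}(c) also holds.
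\end{theorem}

\begin{proof}
The integral defining $p_h$ converges locally uniformly for $x\in\mathbb C^D$. So $p_h$ is entire, and its restriction to $\Y$ is definable. By Lemma~\ref{lem:conical}, Theorem~\ref{th:general} applies.

It remains to check the condition for $\delta=0$. Let $A$ be the compact set of maximizers of $p_h$ on $\Y$. As $t\downarrow0$,
\[
\frac{\max(p_h+tg)-\max p_h}{t}\to\max_Ag .
\]
Hence \eqref{eq:lower} gives $\varphi(g)\ge|\max_Ag|$. The variance of $\G(x)$ is a positive multiple of $\Var k(x,X_1)$, which by assumption is positive on $A$. By Ylvisaker's theorem, the maximum of a continuous Gaussian process with positive variance on a compact set has no atoms \citep[Chapter 1]{azais}. So $\varphi(\G)>0$ almost surely.
\end{proof}

\subsection{Concentration of Diagrams}\label{ss:concentration}

Two copies of a Gaussian field can be far apart in the sup norm while their diagrams are close. The next lemma makes this precise. Its bound involves the pointwise variance and the region that the diagram occupies, but not the number of points in the diagram.

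\begin{lemma}[Concentration]\label{lem:concentration}
Let $u=f+\sum_{j=1}^N\xi_je_j$, where $f,e_j\in C(\Y)$, the $\xi_j$ are independent standard normal variables, and $\sum_je_j(x)^2\le v^2$ for all $x$. Fix $r>0$ and $J$ closed axis-parallel squares of side $r$ in the plane. Suppose that, with probability at least $1-\epsilon$, these squares contain every point of $\Dgm_q(u)$ with half-life above $4r$. If $\tilde u$ has the same law as $u$, with any dependence between them, then
\[
\Prob\bigl(W_\infty(\Dgm_q(u),\Dgm_q(\tilde u))>4r\bigr)\le2\epsilon+2^{J+2}e^{-r^2/2v^2}.
\]
\end{lemma}

\begin{proof}
Discard the squares at distance at most $3r$ from the diagonal, since they contain no point of half-life above $4r$. Let $A$ be a union of remaining squares, and let $A^s$ be its closed $s$-neighborhood. Write $\#_u(A)$ for the number of points of $\Dgm_q(u)$ in $A$, counted with multiplicity. Let $m_A$ be a median of $\#_u(A^r)$.

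Moving $\xi$ by Euclidean distance less than $r/v$ moves $u$ by less than $r$ in the sup norm. By Gaussian isoperimetry \citep{ledoux}, $\xi$ lies within such a distance of any given set of probability at least $1/2$, except with probability $e^{-r^2/2v^2}$. Apply this to the sets $\{\#_u(A^r)\le m_A\}$ and $\{\#_u(A^r)\ge m_A\}$. Since $A^r$ is at distance more than $2r$ from the diagonal, Theorem~\ref{th:stability} gives
\[
\#_u(A)\le m_A\le\#_u(A^{2r})
\]
except with probability $2e^{-r^2/2v^2}$. The same holds for $\tilde u$. Outside an event with the stated probability, these inequalities hold for all $A$ and both functions, and the squares contain all points of both diagrams with half-life above $4r$.

Join a point of $\Dgm_q(u)$ to a point of $\Dgm_q(\tilde u)$ if they are at most $3r$ apart. Let $F$ be any collection of points of $\Dgm_q(u)$ with half-life above $4r$, and let $A$ be the union of the squares that meet $F$. Then
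\[
|F|\le\#_u(A)\le m_A\le\#_{\tilde u}(A^{2r}),
\]
and every point counted on the right is joined to a point of $F$. By Hall's theorem, some matching covers all points of $\Dgm_q(u)$ with half-life above $4r$. By symmetry, another covers those of $\Dgm_q(\tilde u)$. In a bipartite graph, a set of vertices on one side and a set on the other that can each be covered by a matching can be covered by a single matching \citep{mendelsohn}. The points that this matching leaves out are within $4r$ of the diagonal.
\end{proof}

\subsection{Manifolds}\label{ss:manifolds}

Let $\X\subset\R^D$ be a compact smooth submanifold without boundary, of dimension $m\ge1$, and let $P$ be its normalized volume measure. We now let $h=h_n\to0$, with
\begin{equation}\label{eq:bandwidth}
nh^m/\log^2n\to\infty .
\end{equation}
We consider two cases.
\begin{enumerate}
\item[(i)] $\Y$ is a box with $\X$ in its interior, and $nh^{m+4}/\log(1/h)\to0$.
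\item[(ii)] $\X$ is a round sphere and $\Y=\X$.
\end{enumerate}
Case (i) includes the usual bandwidth $h\asymp n^{-1/(m+4)}$. In case (ii), $h$ may decrease arbitrarily slowly.

\begin{theorem}[Sharpness on Manifolds]\label{th:manifold}
Assume \eqref{eq:bandwidth}, either (i) or (ii), and $0\in Q$. Fix $0<\alpha<1$. There are constants $r_n>0$ such that, in probability,
\[
\frac{\rho(\hat p_h,p_h)}{r_n}\to1,\qquad\frac{\hat s_\alpha}{r_n}\to1,\qquad\frac{\hat c_\alpha}{r_n}\to\sqrt2-1 .
\]
Consequently, the coverage $\Prob(\rho(\hat p_h,p_h)\le\lambda\hat c_\alpha)$ tends to $0$ for $\lambda<1+\sqrt2$ and to $1$ for $\lambda>1+\sqrt2$. Moreover, the number of points of $\Dgm_0(\hat p_h)$ with half-life above $\hat c_\alpha$ tends to infinity in probability.
\end{theorem}

The statement is unchanged when all densities are multiplied by a common factor. We therefore put $a=(2\pi h^2)^{m/2}/\mathrm{vol}(\X)$ and work with
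\[
f(x)=f_h(x)=a^{-1}\int k(x,y)\,dP(y).
\]
Define $\hat f$ and $\hat f^*$ in the same way from $P_n$ and $P_n^*$. Let
\[
M=\max_\Y f,\qquad S=\log(1/h),\qquad\sigma^2=\frac{2^{-m/2}}{na},\qquad R=\sigma\sqrt{2mS}.
\]
In this normalization, $r_n$ will be $R$. Note that $R\to0$, and that $h^2=o(R)$ in case (i). Constants $C$ below do not depend on $n$ or $h$. Every ball of radius $t$ has $P$-measure at most $Ct^m$. Hence, for each fixed $\lambda>0$,
\begin{equation}\label{eq:volume}
\sup_{x\in\R^D}\int e^{-\lambda|x-y|^2/h^2}\,dP(y)\le Ch^m .
\end{equation}

We need three lemmas. They describe $f$, replace the sampling noise by a Gaussian field, and locate the peaks of that field. Fix $\tau>0$ smaller than the reach of $\X$ and, in case (i), smaller than the distance from $\X$ to $\partial\Y$.

\begin{lemma}\label{lem:density}
Let $x=y+sh\nu$, where $y\in\X$, $\nu$ is a unit normal at $y$, and $0\le sh\le\tau/2$. Uniformly in such $x$,
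\[
f(x)=e^{-s^2/2}\bigl(1+O(sh+h^2)\bigr),\qquad h\,\partial_\nu f(x)=-f(x)\bigl(s+O(h)\bigr).
\]
At distance more than $\tau/2$ from $\X$, we have $f=o(h^2)$. In particular, $\sup_{\R^D}f=1+O(h^2)$, and $f=M-o(R)$ uniformly on $\X$.
\end{lemma}

\begin{proof}
In normal coordinates $w$ at $y$, a point $z\in\X$ has $|z-y|^2=|w|^2+O(|w|^4)$, and the volume element is $1+O(|w|^2)$. Integrating gives $f_h(y)=1+O(h^2)$, uniformly on $\X$.

By \citet[Theorem 4.18]{federer}, $|\langle z-y,\nu\rangle|\le|z-y|^2/2\tau$ for $z\in\X$. So $|x-z|^2$ lies between the two numbers $s^2h^2+(1\pm sh/\tau)|z-y|^2$. Applying the estimate on $\X$ with the bandwidths $h(1\pm sh/\tau)^{-1/2}$ shows that $f(x)$ lies between
\[
e^{-s^2/2}(1\pm sh/\tau)^{-m/2}\bigl(1+O(h^2)\bigr).
\]
This proves the first formula, and also that $f(x)\ge e^{-s^2/2}/C$. Next,
\[
h\,\partial_\nu f(x)=-sf(x)+\frac1{ah}\int k(x,z)\langle z-y,\nu\rangle\,dP(z).
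\]
Since $k(x,z)\le e^{-s^2/2}e^{-|z-y|^2/4h^2}$, \eqref{eq:volume} shows that the last term is $O(he^{-s^2/2})$. This proves the second formula.

Outside the tube, $f\le e^{-\tau^2/8h^2}/a=o(h^2)$. Inside it, $f\le\exp(-s^2/2+Csh+Ch^2)\le1+O(h^2)$. The last claim follows from $h^2=o(R)$ in case (i). In case (ii) it holds because $f$ is constant on $\X$.
\end{proof}

Put $\eta=\max\{h,(\log n/\sqrt{nh^m})^{1/2m}\}$, where the exponent is $1/(2m)$. By \eqref{eq:bandwidth},
\begin{equation}\label{eq:eta}
\eta\to0,\qquad\eta^m\sqrt{nh^m}/\log n\to\infty .
\end{equation}
Let $\{c_j\}$ be a maximal $\eta h$-separated subset of $\X$, and let $c(y)$ be a point of this set nearest to $y$. The cell probabilities $p_j=\Prob(c(X_1)=c_j)$ are of order $(\eta h)^m$. Since $|c(y)-y|\le h$, \eqref{eq:volume} also holds with $\sum_jp_j\delta_{c_j}$ in place of $P$. For independent standard normal variables $\xi_j$, define
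\[
Z(x)=\frac1{a\sqrt n}\sum_j\sqrt{p_j}\,k(x,c_j)\,\xi_j .
\]
The following coupling by cells is a standard device; compare \citet{rio}.

\begin{lemma}[Gaussian Approximation]\label{lem:coupling}
On a suitable probability space there are independent copies $Z,Z'$ of this field such that
\[
\|\hat f-f-Z\|=o_P(R),\qquad\|\hat f^*-\hat f-Z'\|=o_P(R).
\]
Here probabilities refer to the data and the resample jointly. Also, $h\sup_\Y|\nabla(\hat f-f)|=O_P(R)$.
\end{lemma}

\begin{proof}
Let $n_j$ and $n_j^*$ be the numbers of sample points and resample points in cell $j$. By \eqref{eq:eta}, $\min_jnp_j/\log n\to\infty$. So Bernstein's inequality shows that, with probability tending to one,
\begin{equation}\label{eq:counts}
n_j\le2np_j\quad\text{and}\quad|\sqrt{n_j}-\sqrt{np_j}|\le C\sqrt{\log n}\qquad\text{for all }j .
\end{equation}

We first move each point to the center of its cell. We use the following maximal inequality \citep[Corollary 5.1]{cck}. Suppose that a class of functions bounded by $1$ has sup-norm covering numbers at most $(A/\epsilon)^D$, with $A\ge e$, and that $\int g^2dP\le w^2\le1$ for all its members. Then
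\[
\E\sup_g|(P_n-P)g|\le C\bigl(w\sqrt{\ell/n}+\ell/n\bigr),\qquad\ell=\log(A/w).
\]
Take $g_x(y)=k(x,y)-k(x,c(y))$ for $x\in\Y$. The map $x\mapsto g_x$ is $(C/h)$-Lipschitz in the sup norm, so we may take $A=C/h$. The mean value theorem gives
\begin{equation}\label{eq:gx}
|g_x(y)|\le C\eta\,e^{-|x-c(y)|^2/4h^2}.
\end{equation}
Thus we may take $w^2=C\eta^2h^m$ under $P$ and, by \eqref{eq:counts}, under $P_n$. Since $\eta\ge h$, we have $\ell=O(S)$. It follows that $a^{-1}\sup_x|(P_n-P)g_x|$ and $a^{-1}\sup_x|(P_n^*-P_n)g_x|$ are both $O_P(\eta R+R^2)=o_P(R)$. The same inequality, applied to the functions $h\,\partial_{x_i}k(x,\cdot)$ with $w^2=Ch^m$, gives the bound on the gradient.

It remains to approximate
\[
\frac1{na}\sum_j(n_j-np_j)k(x,c_j)\qquad\text{and}\qquad\frac1{na}\sum_j(n_j^*-n_j)k(x,c_j).
\]
\citet{kmt} couple the uniform empirical process with a Brownian bridge so that their sup distance is at most $C\log n/\sqrt n$, with probability at least $1-1/n$. Taking increments, we obtain independent standard normal $\xi_j$ such that, with this probability and uniformly in $j$,
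\[
n_j-np_j=\sqrt{np_j}\,\xi_j-\sqrt n\,p_j\zeta+O(\log n),\qquad\zeta=\sum_j\sqrt{p_j}\,\xi_j .
\]
Apply the same coupling to the resample, conditionally on the data and on $\xi$. This gives
\[
n_j^*-n_j=\sqrt{n_j}\,\xi_j'-n_j\zeta'/\sqrt n+O(\log n).
\]
Here the $\xi_j'$ are independent standard normal variables, independent of the data and of $\xi$, and $\zeta'$ is standard normal. There are at most $n$ cells, so $\max_j|\xi_j'|=O_P(\sqrt{\log n})$. By \eqref{eq:counts}, we may replace $\sqrt{n_j}\,\xi_j'$ with $\sqrt{np_j}\,\xi_j'$ at a further uniform cost $O_P(\log n)$.

The leading terms now sum to $Z$ and $Z'$. By \eqref{eq:volume} and \eqref{eq:counts}, the terms in $\zeta$ and $\zeta'$ contribute $O_P(n^{-1/2})=o_P(R)$. Finally, $\sum_jk(x,c_j)\le C\eta^{-m}$. So the remainders contribute $O_P(\eta^{-m}\log n/(nh^m))$, which is $o_P(R)$ by \eqref{eq:eta}.
\end{proof}

\begin{lemma}[Peaks of the Noise]\label{lem:peaks}
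We have $\sup_\Y\Var Z\le(1+o(1))\sigma^2$. Both $\|Z\|/R$ and $\max_\X Z/R$ tend to $1$ in probability. For each fixed $K$, with probability tending to one, there are $K$ points $x\in\X$ at mutual distances at least $Sh$ such that
\[
Z(x)\ge0.997R,\qquad Z\le0.0995R\ \text{ on }\ \{x'\in\Y:|x'-x|=Sh/3\}.
\]
\end{lemma}

\begin{proof}
The function $k^2$ is the kernel of bandwidth $h/\sqrt2$. So \eqref{eq:gx} and \eqref{eq:volume} give
\[
\Var Z(x)=\sigma^2\bigl(f_{h/\sqrt2}(x)+O(\eta)\bigr).
\]
By Lemma~\ref{lem:density}, this is at most $(1+o(1))\sigma^2$ everywhere, with equality on $\X$. Three more bounds follow from \eqref{eq:volume}:
\begin{gather*}
\Var Z(x)\le C\sigma^2e^{-\mathrm{dist}(x,\X)^2/2h^2},\qquad
0\le\Cov(Z(x),Z(x'))\le C\sigma^2e^{-|x-x'|^2/4h^2},\\
\E(Z(x)-Z(x'))^2\le C\sigma^2|x-x'|^2/h^2 .
\end{gather*}
By the last bound and Dudley's inequality \citep{ledoux},
\begin{equation}\label{eq:modulus}
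\sup\{|Z(x)-Z(x')|:x,x'\in\Y,\ |x-x'|\le h/S\}=O_P(\sigma/\sqrt S)=o_P(R).
\end{equation}

Let $\mathcal N$ be a maximal $(h/S)$-separated subset of $\Y$. At most $Ch^{-m}S^{2D}$ of its points lie within $Sh$ of $\X$. By a union bound, the maximum of $|Z|$ over them is at most $(1+o_P(1))R$. There are at most $C(S/h)^D$ other points, each of variance at most $C\sigma^2e^{-S^2/2}$, and the maximum over those is $o_P(R)$. With \eqref{eq:modulus}, this gives $\|Z\|\le(1+o_P(1))R$.

Let $\mathcal X$ be a maximal $Sh$-separated subset of $\X$. It has order $(Sh)^{-m}$ points, and the correlations between the values of $Z$ at these points tend to zero uniformly. Split $\mathcal X$ into $K$ nearly equal parts. By Slepian's comparison with equicorrelated variables \citep{ledoux}, the maximum of $Z$ on each part is at least $(1-o_P(1))R$. This proves the two limits. It also provides $K$ points of $\mathcal X$ with $Z\ge0.997R$.

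Finally, consider pairs $x\in\mathcal X$, $x'\in\mathcal N$ with $Sh/4\le|x-x'|\le Sh$. There are at most $Ch^{-m}S^{2D}$ of them, and their covariances are $o(\sigma^2)$. Put $\omega=0.997^2+0.099^2>1.003$. If $Z(x)\ge0.997R$ and $Z(x')\ge0.099R$, then
\[
0.997\,Z(x)+0.099\,Z(x')\ge\omega R .
\]
The left side has variance at most $(\omega+o(1))\sigma^2$, so this event has probability at most $h^{m(\omega-o(1))}$. With probability tending to one, it occurs for none of the pairs. Together with \eqref{eq:modulus}, this gives the bound on the spheres.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:manifold}]
Let $\widetilde Z=(Z+Z')/\sqrt2$, which has the law of $Z$. By Lemma~\ref{lem:coupling}, up to errors $o_P(R)$ in the sup norm,
\begin{equation}\label{eq:model}
\hat f=f+Z,\qquad\hat f^*=f+\sqrt2\,\widetilde Z .
\end{equation}
Lemmas~\ref{lem:density} and~\ref{lem:peaks} give
\[
\max\hat f=M+R+o_P(R),\qquad\max\hat f^*=M+\sqrt2\,R+o_P(R).
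\]
They also show that $\|\hat f-f\|$ and $\|\hat f^*-\hat f\|$ are both $R+o_P(R)$. By Theorem~\ref{th:stability} and \eqref{eq:lower},
\begin{equation}\label{eq:half}
\rho(\hat f,f)=R+o_P(R),\qquad\rho(\hat f^*,\hat f)\ge(\sqrt2-1)R-o_P(R).
\end{equation}

For the matching upper bound, we first locate the points of the diagrams. Fix $0<\epsilon<1$. Choose $\Lambda\ge1$ so that, for large $n$ and with probability at least $1-\epsilon$,
\[
\|\hat f-f\|\le\Lambda R,\qquad h\sup_\Y|\nabla(\hat f-f)|\le\Lambda R .
\]
We claim that on this event, for large $n$, every birth and death of $\hat f$ is within $3\Lambda R$ of $\{0,M\}$. In case (ii), all values of $\hat f$ are within $\Lambda R$ of $M$, so the claim is clear.

In case (i), we have $\hat f\le2\Lambda R$ at distance more than $\tau/2$ from $\X$, and in particular on $\partial\Y$. Let $x$ be a critical point of $\hat f$ at distance $sh\le\tau/2$ from $\X$. Lemma~\ref{lem:density} gives $f(x)\,|s+O(h)|\le\Lambda R$. If $s\ge1$, then $f(x)\le2\Lambda R$. If $s<1$, then $f(x)\ge1/2$, so $s=O(R+h)$ and
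\[
f(x)=1+O(R^2+h^2)=M+o(R).
\]
So all critical values and boundary values of $\hat f$ are within $3\Lambda R$ of $\{0,M\}$. Across an interval that contains no such value, the gradient flow retracts one superlevel set onto another. This proves the claim.

Put $r=\epsilon R$. By \eqref{eq:model} and stability, with probability at least $1-\epsilon-o(1)$, every point of $\Dgm_q(f+Z)$ with half-life above $4r$ lies within $4\Lambda R$ of $\{0,M\}^2$. This region is covered by $J=4\lceil8\Lambda/\epsilon\rceil^2$ squares of side $r$. The number $J$ does not depend on $n$, while $r/\sigma\to\infty$. Lemma~\ref{lem:concentration}, with $v^2=2\sigma^2$, gives
\[
\limsup_n\Prob\bigl(W_\infty(\Dgm_q(f+Z),\Dgm_q(f+\widetilde Z))>4\epsilon R\bigr)\le2\epsilon .
\]
Since $\epsilon$ is arbitrary, $\rho(f+Z,f+\widetilde Z)=o_P(R)$. Therefore
\begin{align*}
\rho(\hat f^*,\hat f)&\le\rho(f+\sqrt2\,\widetilde Z,f+\widetilde Z)+\rho(f+\widetilde Z,f+Z)+o_P(R)\\
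&\le(\sqrt2-1)\|\widetilde Z\|+o_P(R)=(\sqrt2-1)R+o_P(R).
\end{align*}
Together with \eqref{eq:half}, this shows that $\rho(\hat f^*,\hat f)/R\to\sqrt2-1$ in probability. By Markov's inequality, if a sequence converges in probability to a constant, so do its conditional quantiles given the data. This proves the three limits, and the statements on coverage follow.

For the last assertion, take the $K$ points of Lemma~\ref{lem:peaks}. With probability tending to one, $\hat f>M+0.996R$ at each of them, and $\hat f<M+0.1R$ on the sphere of radius $Sh/3$ around each. The points then lie in distinct components of $\{\hat f\ge M+0.1R\}$. So $\Dgm_0(\hat f)$ has at least $K$ points with half-life at least $0.448R$. Since $\sqrt2-1<0.415$, they are all declared significant with probability tending to one. The number $K$ was arbitrary.
\end{proof}

Because case (ii) allows arbitrarily slow bandwidths, the constant is also sharp in the setting of Theorem~\ref{th:diagrams}. No change of the nominal level can make up for a smaller one.

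\begin{corollary}[Sharpness at a Fixed Bandwidth]
Let $\Y$ be the unit circle, let $P$ be uniform on it, and let $0\in Q$. Fix $\lambda<1+\sqrt2$, $0<\alpha<1$ and $\epsilon>0$. For every sufficiently small fixed $h>0$,
\[
\limsup_{n\to\infty}\Prob\bigl(\rho(\hat p_h,p_h)\le\lambda\hat c_\alpha\bigr)\le\epsilon .
\]
\end{corollary}

\begin{proof}
Otherwise there are $h_i\to0$ and increasing $n_i$, with $n_ih_i/\log^2n_i\to\infty$, along which the coverage exceeds $\epsilon$. This contradicts case (ii) of Theorem~\ref{th:manifold}, whose proof applies along any subsequence.
\end{proof}

\begin{example}[Torus]
\citet{source} illustrate their method with the uniform distribution on a torus of revolution in $\R^3$. Let $\Y$ be a box around the torus, and compare diagrams in all degrees. The torus does not lie on a sphere. So for any fixed $h$, the radius $(1+\sqrt2)\,\hat c_{0.025}$ has asymptotic coverage at least $95\%$. For $h\asymp n^{-1/6}$, the uncorrected radius $\hat c_{0.05}$ has coverage tending to zero. The number of connected components that it declares significant tends to infinity, although the torus has one.
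\end{example}

\subsection{Discussion}\label{ss:discussion}

For the bottleneck bootstrap, the closest earlier result is the consistency theorem of \citet{robust}. Under its Morse assumptions no correction is needed. Theorem~\ref{th:diagrams} removes those assumptions for the Gaussian kernel at the price of a constant, and Theorem~\ref{th:manifold} shows that this price must be paid. Theorem~\ref{th:general} complements the inconsistency results of \citet{dumbgen} and \citet{fang} by showing that the inconsistent bootstrap still gives valid confidence sets after a fixed correction. We are not aware of an earlier universal bound of this kind. The ordinary bootstrap can also fail for Betti numbers of complexes built directly on the sample \citep{roycraft,su}. That failure is caused by repeated points in the resample. In our setting the bootstrap reproduces the noise correctly, and the error arises because it adds that noise to a function that is already noisy.

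The results have limits. Theorem~\ref{th:diagrams} holds for each fixed $P$ and $h$, and we make no claim of uniformity in either. For shrinking bandwidths we have treated only uniform distributions on manifolds. Theorem~\ref{th:manifold} is a first-order statement whose large parameter is $\log(1/h)$, so the limits may be approached slowly. Finally, the factor $1+\sqrt2$ is optimal, but we do not know whether halving $\alpha$ is necessary.

Theorem~\ref{th:general} applies to any other filtration or stable summary for which \eqref{eq:boot} and the conical property can be checked. The distance to a measure is a natural next case.

\end{document}
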